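# Matching Bounds on the Cost of Exact Map-Reduce Similarity Joins at Fixed Odd Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-round map-reduce algorithms that must find every pair of $b$-bit strings within a fixed distance $d$, using reducers of size $q$, where $b^d\le q\le 2^b$. Write $c=b/\log_2 q$. For Hamming distance 1 the optimal replication rate is known to be $\Theta(c)$. For larger distances and exponentially large reducers, earlier algorithms either have replication rate $\Theta(c^d)$ or have a rate that grows with $b$.

We show that for every odd $d$ the optimal rate is $\Theta\bigl(c^{(d+1)/2}\log^{(d-1)/2}(2c)\bigr)$, for both Hamming distance and edit distance. For even $d$ we come within a factor $O(\log 2c)$ of the lower bound $\Omega((c\log 2c)^{d/2})$ for Hamming distance, and within $O(\log^3 2c)$ for edit distance. The hidden constants depend only on $d$. The lower bounds follow from a known isoperimetric inequality. Our contribution is the algorithms, which miss no pair and whose cost depends on $b$ and $q$ only through $c$.

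## 1 Introduction

We use the model of Afrati, Das Sarma, Salihoglu and Ullman [1]. It judges a one-round map-reduce algorithm by two numbers. The *reducer size* $q$ limits the inputs that one reducer may receive, and the *replication rate* $r$ is the average number of reducers to which an input is sent.

For finding $b$-bit strings at Hamming distance 1, they proved $r\ge b/\log_2 q$ and matched this bound with the Splitting Algorithm. For distance $d>1$, Splitting has $r=\Theta((b/\log q)^d)$. They left the true tradeoff open, together with the corresponding question for other distance measures. We show that, for fixed $d$ and $q\ge b^d$, the exponent $d$ can be lowered to $\lceil d/2\rceil$ and no further.

### 1.1 The Price of Covering Every Pair

The lower-bound recipe of [1] counts how many close pairs fit in one reducer. Call the resulting bound $r_0$. Randomly placed copies of the best reducer cover a constant fraction of the close pairs with replication rate $O(r_0)$, as in [4].

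An exact algorithm must also cover the remaining pairs. Each string has about $b^d$ neighbors, so random placement has to continue until the rate is about $r_0\log b$. Only then is it affordable to give each missed pair its own reducer. Splitting pays no such factor, but it uses reducers of an inefficient shape.

**Example 1.1.** Let $d=3$ and $q=2^{b/c}$, with $c\ge2$ fixed and $b$ growing. This is the range shown in Figure 1 of [1]. The lower bound has order $c^2\log c$, Splitting costs order $c^3$, and random placement costs order $c^2\log c\log b$. Our algorithm costs $O(c^2\log c)$.

### 1.2 How the Price Can Be Avoided

Give each string a nearby *anchor*, and create one reducer for each anchor. A string can reach the anchors of all typical strings within distance $j$ by making about $\lambda^j$ copies, where $\lambda=c\log 2c$. Thus two strings at distance $d$ can meet at the anchor of a midpoint for about $\lambda^{d/2}$ copies each. The difficulty is that the midpoint may be atypical although both strings are typical. Neither string can then afford to look for it.

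We assemble the midpoint from pieces of the two strings and anchor each piece separately. An atypical piece now belongs to one of the two strings. That string can detect the problem, and such strings are rare enough to pay for the repair. When $d$ is odd, the middle difference lets us shift the cost to the rarer string gradually, and the total cost becomes a convergent series.

### 1.3 Outline of the Paper

- We define the problems and state the results (Section 2).
- We derive the lower bound and match it for small reducers (Section 3).
- We construct anchors (Section 4) and use them for large reducers (Section 5).
- We extend the algorithms to edit distance (Section 6).

### 1.4 Related Work

Splitting and ball hashing come from [2]. The Anchor-Points algorithms [3] place reducers around the words of a covering code, so their cost depends on the density of that code.

The closest work is by Beame and Rashtchian [4]. They obtain the exponent $\lceil d/2\rceil$ from random Hamming balls, paying a factor $\ln(1/(1-\delta))$ to cover a fraction $\delta$ of the pairs. Rashtchian and Raynaud [5] determined, up to a constant factor, how many close pairs a set of given size can contain. Together these works yield the bounds $\Omega(r_0)$ and $O(r_0\log b)$ for exact Hamming joins. For odd $d$ we remove the factor $\log b$. For even $d$ we replace it by $\log 2c$, which is an improvement when $\log q=b^{1-o(1)}$. We know of no earlier matching bounds for edit distance $d\ge3$ with large reducers.

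Several of our ingredients are borrowed.

- Choosing a center by exponential random priorities is used in [6] and [7].
- Products of small filters, combined with splitting the differences evenly, appear in Ahle's search structures without false negatives [8].
- Repairing a partial random cover separately is a standard device for covering codes [9].
- Trying all slightly shifted cuts is standard in edit-distance joins [10].

## 2 The Model

### 2.1 Mapping Schemas

The inputs are the $2^b$ strings of length $b$, and the outputs are the pairs at distance at most $d$. We consider Hamming distance and *edit distance*, the least number of substitutions, insertions and deletions that turn one string into the other.

A *mapping schema* assigns at most $q$ inputs to each reducer so that the two strings of every output share a reducer. That reducer *covers* the output. If the reducers receive $q_1,\dots,q_p$ inputs, then $r=\sum_i q_i/2^b$. We name reducers by keys, and say that a string *emits* the keys of the reducers to which it is sent.

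Our constructions are random. The size limit and the covering condition hold for every outcome, and we bound the expected number of keys emitted by each fixed string. Some outcome is therefore a deterministic schema whose replication rate obeys the same bound.

### 2.2 Our Results

Throughout, $d\ge1$ is fixed, $b$ is sufficiently large in terms of $d$, and $b^d\le q\le2^b$. Hidden constants depend only on $d$, and $\log$ has base 2. Put
$$L=\log q,\qquad c=b/L,\qquad \lambda=c\log 2c,\qquad t=\lfloor d/2\rfloor,$$
and let $r_0=c\lambda^t$ for odd $d$ and $r_0=\lambda^t$ for even $d$. Note that $1\le c\le\lambda\le(2c)^2$.

**Theorem 2.1.** *Under these assumptions, the least replication rate satisfies the bounds in Table 1. In particular, it is $\Theta(r_0)$ for odd $d$, under either distance.*

| Problem | Lower bound on $r$ | Upper bound on $r$ |
|---|---|---|
| Hamming distance, $d=2t+1$ | $\Omega(c\lambda^t)$ | $O(c\lambda^t)$ (Section 5.1) |
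| Hamming distance, $d=2t$ | $\Omega(\lambda^t)$ | $O(\lambda^t\log 2c)$ (Section 5.2) |
| Edit distance, $d=2t+1$ | $\Omega(c\lambda^t)$ | $O(c\lambda^t)$ (Section 6.2) |
| Edit distance, $d=2t$ | $\Omega(\lambda^t)$ | $O(\lambda^t\log^3 2c)$ (Section 6.3) |

*Table 1: Bounds on the replication rate. The lower bounds are derived in Section 3.2.*

## 3 The Hamming-Distance-$d$ Problem

### 3.1 Bounding the Number of Outputs

We quote Theorems 2 and 3 of [5].

**Lemma 3.1 (Rashtchian and Raynaud).** *Let $t\ge1$ and $2^t\le N\le2^b$, and put*
$$\ell_N=\min\left\{\left\lceil\frac{2\log N}{\log b-\log\log N}\right\rceil,\ \lfloor\log N\rfloor\right\}.$$
*A set of $N$ strings of length $b$ contains at most $(8e/t)^{2t}(b\ell_N)^tN$ pairs within Hamming distance $2t$. It contains at most $(16e/(2t+1))^{2t+1}(b\ell_N)^tN\log N$ pairs within Hamming distance $2t+1$.*

For $N\le q$ we have $\ell_N\le 6L/\log 2c=6b/\lambda$. Indeed, if $c\ge2$, the first term of the minimum is at most $4L/\log 2c+1$, and $\log 2c\le2L$. If $c<2$, the second term is at most $L\le2L/\log 2c$.

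### 3.2 Lower Bound for Hamming Distance $d$

**Theorem 3.2.** *Every mapping schema for Hamming distance $d$ or edit distance $d$ has $r=\Omega(r_0)$.*

*Proof.* Edit distance never exceeds Hamming distance, so it suffices to treat the latter. The case $d=1$ is the bound of [1]. For $d\ge2$ we follow their recipe.

1. **Deriving $g(q)$:** By Lemma 3.1, a reducer with $q_i\le q$ inputs covers at most $g(q_i)=\Delta q_i$ outputs. Here $\Delta=O((b^2/\lambda)^t)$ for even $d$, and $\Delta=O((b^2/\lambda)^tL)$ for odd $d$. Reducers with fewer than $2^t$ inputs satisfy this bound trivially.
2. **Number of Inputs and Outputs:** There are $2^b$ inputs and at least $2^{b-1}\binom bd$ outputs.
3. **The Inequality:** All outputs are covered, so $\Delta\sum_i q_i\ge2^{b-1}\binom bd$.
4. **Replication Rate:** Hence $r\ge\binom bd/(2\Delta)=\Omega(r_0)$. ∎

### 3.3 Upper Bound for Small $q$

Suppose $q<b^{128d}$. Then $c=\Theta(b/\log b)$ and $\lambda=\Theta(b)$.

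For $d=2t$, use ball hashing [2]: each string emits every string within distance $t$ of it. Both the reducer size and the replication rate are $O(b^t)$. So the size is at most $q$, and $r=O(r_0)$.

For $d=2t+1$, every output pair has a *pivot*, a position with at most $t$ differences strictly on each side of it. Divide the positions into intervals of length at most $\lceil\frac12\log b\rceil$, using $O(b/\log b)$ intervals. Given an interval $J$, write $x=x_1x_2x_3$, where $x_2$ occupies $J$. For every $J$, the string $x$ emits

- $(J,x_1,z)$ for every $z$ within distance $t$ of $x_3$, and
- $(J,z,x_3)$ for every $z$ within distance $t$ of $x_1$.

If $J$ contains the pivot of $x$ and $y$, both strings emit $(J,x_1,y_3)$. The reducer size is $O(b^{t+1/2})\le q$, and $r=O(b^{t+1}/\log b)=O(r_0)$.

## 4 Anchors

In Sections 4 and 5 we assume $q\ge b^{128d}$. We shall replace the pieces in the keys above by anchors.

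### 4.1 Anchors, Ranks and Candidates

Consider strings of some length $n\le b$. Put
$$m=1+\frac nL,\qquad \ell=\frac{L}{128\log 2m},\qquad \Lambda=\Lambda(n)=256\,m\log 2m .$$
Since $2m\le b$, we have $\ell\ge d$. Also $\Lambda(n)\le\Lambda(b)=O(\lambda)$.

Let $P(u,z)$ be the probability that $u$ becomes $z$ when each bit is flipped independently with probability $1/\Lambda$. We need three properties.

- **(A)** If $u$ and $v$ are within distance $j$, then $P(u,z)\le\Lambda^jP(v,z)$ for every $z$.
- **(B)** A string drawn from $P(u,\cdot)$ is within distance $\ell$ of $u$ with probability at least $1/2$.
- **(C)** A ball of radius $2\ell$ contains at most $q^{1/4}$ strings.

Property (A) is immediate. Property (B) follows from Markov's inequality, because $n/\Lambda\le\ell/2$. For (C), put $k=2\ell$. Then $1+n/k\le64m\log 2m\le32(2m)^2$, so
$$\sum_{i\le k}\binom ni\le\bigl(e(1+n/k)\bigr)^k\le(2m)^{9k}=q^{9/64}.\tag{1}$$

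An *anchor system* gives every string $z$ an independent priority $\pi(z)$, exponentially distributed with mean 1. It determines three things.

- The *anchor* $a(u)$ is the string $z$ within distance $\ell$ of $u$ that minimizes $\pi(z)/P(u,z)$.
- The *rank* $\tau(u)$ is that minimum value.
- For $0\le j\le d$ and $T>0$, the set $C_j(v,T)$ of *candidates* consists of the strings $z$ within distance $2\ell$ of $v$ such that $\pi(z)\le T\Lambda^jP(v,z)$.

**Lemma 4.1.** *An anchor system has the following properties.*

1. $\Pr[\tau(u)>T]\le e^{-T/2}$.
2. *If $u$ and $v$ are within distance $j$ and $\tau(u)\le T$, then $a(u)\in C_j(v,T)$.*
3. *The expected size of $C_j(v,T)$ is at most $T\Lambda^j$. This remains true conditional on $\tau(v)>T'$, for any $T'$.*
4. *Each $z$ is an anchor or a candidate for at most $q^{1/4}$ strings.*

*Proof.* The event $\tau(u)>T$ says that $\pi(z)>TP(u,z)$ for every $z$ within distance $\ell$ of $u$. Its probability is $\exp(-T\sum_zP(u,z))$, with the sum over those $z$. So (B) gives part 1.

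For part 2, let $z=a(u)$. It is within distance $\ell+j\le2\ell$ of $v$. By (A), $\pi(z)\le TP(u,z)\le T\Lambda^jP(v,z)$.

For part 3, use $\Pr[\pi(z)\le\theta]\le\theta$ and sum over $z$. Conditioning on $\tau(v)>T'$ imposes a separate lower bound on each of certain priorities. By memorylessness it only shifts those priorities upward, so the same estimate applies.

Part 4 follows from (C). ∎

### 4.2 Rare Strings Can Pay for Themselves

**Lemma 4.2.** *Let $X$ be a random set of inputs with $\Pr[x\in X]=O(\lambda^{-d-1})$ for every $x$. All outputs that have a string in $X$ can be covered by reducers of size at most $q$, with $O(1)$ expected keys per input.*

*Proof.* Take an anchor system for length $b$, independent of $X$. Let $T=2(d+1)\ln 2\lambda$. Each string $y$ emits

- its anchor $a(y)$;
- every member of $C_d(y,T)$, if $y\in X$;
- every member of $C_d(y,T+k+1)$, for each integer $k\ge0$ such that $\tau(y)>T+k$.

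The reducer size is at most $q^{1/4}$.

Consider an output $\{x,y\}$ with a string in $X$, and suppose $\tau(x)\le\tau(y)$. If $\tau(y)\le T$, the string in $X$ emits the anchor of the other, by Lemma 4.1(2). Otherwise, choose $k$ with $T+k<\tau(y)\le T+k+1$. Then $a(x)\in C_d(y,T+k+1)$, so both strings emit $a(x)$.

By parts 1 and 3 of Lemma 4.1, the expected number of keys is at most
$$1+O(\lambda^{-d-1})\,T\Lambda^d+\sum_{k\ge0}e^{-(T+k)/2}(T+k+1)\Lambda^d .$$
This is $O(1)$, since $\Lambda=O(\lambda)$, $T=O(\lambda)$ and $e^{-T/2}=(2\lambda)^{-d-1}$. ∎

## 5 Algorithms for Large $q$

### 5.1 Matching Upper Bound for Odd Distances

Let $d=2t+1$ and $h=\lceil\log c\rceil$. For each *level* $s=0,\dots,h$, divide the positions into consecutive intervals of length $2^s\lceil L\rceil$, the last of which may be shorter.

An interval of level $s\ge1$ is the union of at most two *children* of level $s-1$. Level $h$ has a single interval. Level $s$ has at most $c/2^s+1\le3c/2^s$ intervals.

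An interval $J$ of level $s$ cuts a string into three pieces $x=x_1x_2x_3$, with $x_2$ occupying $J$. The outer pieces may be empty. Give $J$ three anchor systems, one for each piece, and make all the systems independent. The outer systems have parameter $\Lambda=O(\lambda)$. The middle system has the parameter
$$\Lambda(|J|)=O\bigl((s+1)2^s\bigr).\tag{2}$$

Put $T_s=4(d+1)(s+1)$. A string is *good at $J$* if its three pieces all have rank at most $T_s$, and *bad at $J$* otherwise. It is *active at $J$* if $s=0$ or if it is bad at a child of $J$. By Lemma 4.1(1),
$$\Pr[x\text{ is bad at }J]\le3e^{-2(d+1)(s+1)},\qquad \Pr[x\text{ is active at }J]\le6e^{-2(d+1)s}.\tag{3}$$

For every interval $J$ of every level $s$, a string $x$ emits keys by two rules.

- **Rule 1.** It always emits $(J,a(x_1),a(x_2),z_3)$ for all $z_3\in C_t(x_3,T_s)$.
- **Rule 2.** If it is active at $J$, it also emits $(J,z_1,z_2,a(x_3))$ for all $z_1\in C_t(x_1,T_s)$ and $z_2\in C_d(x_2,T_s)$.

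Finally, let $X$ be the set of strings that are bad at the interval of level $h$. By (3),
$$\Pr[x\in X]\le3(2c)^{-2(d+1)}\le3\lambda^{-d-1}.$$
Add the reducers of Lemma 4.2 for this set.

**Theorem 5.1.** *This is a mapping schema for Hamming distance $d=2t+1$, and each string emits $O(c\lambda^t)$ keys in expectation.*

*Proof.*

**Reducer size.** By Lemma 4.1(4), a key $(J,z_1,z_2,z_3)$ allows at most $q^{1/4}$ values for each piece. So at most $q^{3/4}$ strings emit it.

**Coverage.** Let $\{x,y\}$ be an output, and let $J_0\subseteq\dots\subseteq J_h$ be the intervals that contain its pivot. If either string is bad at $J_h$, Lemma 4.2 covers the pair.

Otherwise, let $s$ be the least level at which both strings are good at $J_s$. Either $s=0$ or one of the strings is bad at $J_{s-1}$. In both cases one of them, say $y$, is active at $J_s$.

Cut both strings at $J_s$. Since $J_s$ contains the pivot, their first, second and third pieces are within distances $t$, $d$ and $t$, respectively. All six pieces have rank at most $T_s$. By Lemma 4.1(2), the key
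$$\bigl(J_s,\ a(x_1),\ a(x_2),\ a(y_3)\bigr)$$
is emitted by $x$ under Rule 1 and by $y$ under Rule 2.

**Replication rate.** Fix an interval $J$ of level $s$. Rule 1 produces $O(T_s\lambda^t)$ keys in expectation.

In Rule 2, the event of being active and the two candidate sets are determined by different anchor systems, so they are independent. By (2), (3) and Lemma 4.1(3), the expected number of keys is
$$O(T_s\lambda^t)\cdot O\Bigl(e^{-2(d+1)s}\,T_s\,(s+1)^d\,2^{sd}\Bigr)=O(T_s\lambda^t).$$
Summing over all intervals and adding the cost of Lemma 4.2 gives
$$O(1)+\sum_{s=0}^h\frac{3c}{2^s}\cdot O\bigl((s+1)\lambda^t\bigr)=O(c\lambda^t).\qquad∎$$

At a higher level there are fewer intervals to try, so the string that uses Rule 1 can afford a larger threshold. The longer middle piece is paid for by the string that failed at the level below.

### 5.2 Upper Bound for Even Distances

When $d=2t$ there is no middle difference to absorb the cost. Instead we try $O(\log 2c)$ ways of splitting the string in two, each with a constant threshold.

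Divide the positions into $k=O(c)$ *segments* of length at most $\lfloor L/d\rfloor$. Let $\eta=2^{-d}$ and $M=\lceil B\log 2c\rceil$, where $B$ is a large constant depending on $d$.

A 2-coloring of the segments *balances* a set $D$ of segments if neither color has more than $\lceil|D|/2\rceil$ members of $D$. If $|D|\le d$, a random coloring does so with probability at least $\eta$. By the Chernoff bound, fewer than $\eta M/2$ of $M$ independent colorings balance $D$ with probability at most $e^{-\eta M/8}$. There are at most $(k+1)^d$ such sets. So for large $B$ we can fix $M$ colorings such that each of these sets is balanced by at least $\eta M/2$ of them.

Consider a set $F$ of $f\le t$ segments and the $i$th coloring. Delete the segments of $F$ from a string $x$. The remaining segments of each color form one piece, giving two pieces $x_1$ and $x_2$. Give each pair $(F,i)$ two anchor systems, all independent, and put $T=2\ln(16/\eta)$. For every $(F,i)$, the string $x$ emits

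- $(F,i,a(x_1),z)$ for all $z\in C_{t-f}(x_2,T)$, and
- $(F,i,z,a(x_2))$ for all $z\in C_{t-f}(x_1,T)$.

Call $x$ *bad at $(F,i)$* if either piece has rank greater than $T$. This has probability at most $\eta/8$, independently for different $i$. Let $X$ consist of the strings that, for some $F$, are bad at $(F,i)$ for at least $\eta M/4$ values of $i$. By the Chernoff bound, for large $B$,
$$\Pr[x\in X]\le(k+1)^te^{-\eta M/24}\le\lambda^{-d-1}.$$
Add the reducers of Lemma 4.2 for this set.

**Theorem 5.2.** *This is a mapping schema for Hamming distance $d=2t$, and each string emits $O(\lambda^t\log 2c)$ keys in expectation.*

*Proof.*

**Reducer size.** A key allows $q^{1/4}$ values for each piece and at most $2^{tL/d}=q^{1/2}$ values for the deleted segments. So at most $q$ strings emit it.

**Coverage.** Let $\{x,y\}$ be an output with neither string in $X$. Let $F$ be the set of segments containing at least two differences, and let $D$ be the set containing exactly one. Then $f=|F|\le t$ and $|D|\le2(t-f)$.

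At least $\eta M/2$ colorings balance $D$. For fewer than $\eta M/2$ values of $i$ is $x$ or $y$ bad at $(F,i)$. So some coloring $i$ balances $D$ and leaves all four pieces with rank at most $T$. Corresponding pieces are then within distance $t-f$, and both strings emit $(F,i,a(x_1),a(y_2))$.

**Replication rate.** Since $k=O(\lambda)$, the expected number of keys is at most
$$O(1)+\sum_{f=0}^tk^fM\cdot2T\Lambda(b)^{t-f}=O(M\lambda^t).\qquad∎$$

## 6 Edit Distance

We need a noise distribution that suits insertions and deletions, and cuts that tolerate small shifts.

### 6.1 Anchors for Edit Distance

Assume $q\ge b^{128d}$. Fix a bound $n\le b$ on the length of the strings to be anchored. Keep $m$ and $\ell$ as in Section 4.1, and put $\rho=1/(3\Lambda(n))$.

For any string $u=u_1\cdots u_N$, let $P(u,\cdot)$ be the distribution of
$$G_0Y_1G_1\cdots Y_NG_N,$$
where all the factors are independent. The factor $Y_i$ is empty with probability $\rho$, is the complement of $u_i$ with probability $\rho$, and equals $u_i$ otherwise. Each *gap* $G_i$ equals the binary word $g$ with probability
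$$\gamma\,\frac{(\rho/2)^{|g|}}{(|g|+1)^2}.$$
The normalizing constant satisfies $1/2\le1-\rho\le\gamma\le1$.

**Lemma 6.1.** *For edit distance, (A) holds with $\Lambda=42/\rho=126\Lambda(n)$. Property (B) holds for strings of length at most $n$, and (C) holds for centers of length at most $n+2\ell$.*

*Proof.* For (A) it suffices to consider a single edit. A substitution changes only the distribution of one $Y_i$. Each value of $Y_i$ has probability between $\rho$ and 1, so the ratio is at most $1/\rho$.

Inserting a symbol replaces one gap $G$ by $GYG'$. We compare these two distributions in both directions, which also handles deletions. Let $g$ have length $k$. Taking $Y$ and $G'$ to be empty shows that
$$\Pr[GYG'=g]\ge(\rho/2)\Pr[G=g].$$

For the other direction, put $\sigma_k=\sum_{i+j=k}(i+1)^{-2}(j+1)^{-2}$, with $\sigma_{-1}=0$. In each term, one of $i+1$ and $j+1$ is at least $(k+2)/2$. Hence
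$$\sigma_k\le\frac{8}{(k+2)^2}\cdot\frac{\pi^2}6\le\frac{14}{(k+2)^2}.$$
Separating the cases in which $Y$ is empty and nonempty, we get
$$\Pr[GYG'=g]\le\gamma^2\Bigl(\rho(\rho/2)^k\sigma_k+(\rho/2)^{k-1}\sigma_{k-1}\Bigr)\le14\Bigl(\rho+\frac2\rho\Bigr)\Pr[G=g].$$
The last factor $14(\rho+2/\rho)$ is at most $42/\rho$, which proves (A).

For (B), a gap has expected length at most $\rho$. So the expected number of edits is at most $3\rho(n+1)\le mL/\Lambda(n)=\ell/2$, and Markov's inequality applies.

For (C), put $k=2\ell$. An alignment with at most $k$ edits, starting from the given center, has at most $n+2k$ columns. The resulting string is determined by which columns are edits and by the kind of each edit: substitute, delete, insert 0 or insert 1. By (1), the ball contains at most
$$\bigl(4e(3+n/k)\bigr)^k\le12^kq^{9/64}\le q^{13/64}$$
strings. ∎

Give priorities to all strings of length at most $n+2\ell$. The proofs of Lemmas 4.1 and 4.2 used only (A), (B), (C) and $\Lambda=O(\lambda)$. Both lemmas therefore hold for edit distance.

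### 6.2 Matching Upper Bound for Odd Distances

Fix an optimal alignment of an output pair $x,y$, and charge each edit to a position of $x$. A substitution or deletion is charged to its own position. An insertion is charged to the next position, or to position $b$ if there is none.

Cutting $x$ between positions then induces a cut of $y$ in which each cut point has moved by at most $d$. The edit distance between corresponding pieces is at most the number of edits charged to that piece of $x$.

Accordingly, a *cut at $J$* now means any factorization whose cut points are each within $d$ of the prescribed points. A string has $O(1)$ cuts at $J$. All of them use the same anchor system for their first pieces, the same for their second pieces, and so on. We use the length bound $n=b$ for outer pieces and $n=\min\{b,|J|+2d\}$ for inner pieces, so the estimate (2) still holds.

**Theorem 6.2.** *For edit distance $d=2t+1$ there is a mapping schema with $r=O(c\lambda^t)$.*

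*Proof.* Choose the pivot so that at most $t$ edits are charged strictly to each side of it. If $J$ contains the pivot, then $x$ and $y$ have cuts at $J$ whose pieces are within distances $t$, $d$ and $t$.

If $q<b^{128d}$, apply the rules of Section 3.3 to every cut. An edit-distance ball of radius $t$ has $O(b^t)$ members, so the estimates there are unchanged.

If $q\ge b^{128d}$, apply Rules 1 and 2 of Section 5.1 to every cut. Call a string good at $J$ if all pieces of all its cuts at $J$ have rank at most $T_s$. The probabilities in (3), the probability of belonging to $X$, and the expected number of keys grow by constant factors only.

A string that emits a given key is a concatenation of three strings, each taken from a set of size at most $q^{1/4}$. So the size bound holds. The coverage argument of Theorem 5.1 applies to the two cuts identified above, whichever string is the active one. ∎

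### 6.3 Upper Bound for Even Distances

The colorings of Section 5.2 do not tolerate shifts, so we use contiguous pieces at a somewhat higher cost.

**Theorem 6.3.** *For edit distance $d=2t$ there is a mapping schema with $r=O(\lambda^t\log^3 2c)$.*

*Proof.* If $q<b^{128d}$, ball hashing with radius $t$ works as in Section 3.3. Otherwise, take the intervals of Section 5.1.

An interval $J$ of positive level prescribes four pieces: the part before $J$, the two children of $J$, and the part after $J$. A missing child counts as empty. At level 0, the two inner pieces are $J$ itself and the empty piece. Give each interval four independent anchor systems.

Put $T=2\ln\bigl(c(2\lambda)^{d+1}\bigr)=O(\log 2c)$. Let $X$ contain the strings for which some piece of some cut at some interval has rank greater than $T$. There are $O(c)$ intervals, so $\Pr[x\in X]=O(\lambda^{-d-1})$. Add the reducers of Lemma 4.2 for this set.

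At a positive level, call $(i,j)$ a *budget* if $i\ge0$, $j\ge1$ and $i+j=t$. At level 0, the only budget is $(t-1,d)$. For every interval $J$, every cut $x_1x_2x_3x_4$ and every budget $(i,j)$, the string $x$ emits

- $(J,z_1,z_2,a(x_3),a(x_4))$ for all $z_1\in C_i(x_1,T)$ and $z_2\in C_j(x_2,T)$, and
- $(J,a(x_1),a(x_2),z_3,z_4)$ for all $z_3\in C_j(x_3,T)$ and $z_4\in C_i(x_4,T)$.

**Reducer size.** At most $(q^{1/4})^4=q$ strings emit any one key.

**Coverage.** Let $\{x,y\}$ be an output with neither string in $X$. List the charged positions with multiplicity as $p_1\le\dots\le p_{2t}$, adding arbitrary positions if there are fewer than $2t$ edits. Let $J$ be the interval of lowest level that contains both $p_t$ and $p_{t+1}$.

If its level is positive, these two positions lie in different children. So the first two pieces hold $t$ listed positions, at least one of them in the inner piece, and the same is true of the last two. If its level is 0, each outer piece holds at most $t-1$ listed positions.

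In both cases the first two pieces fit a budget, and so do the last two. For the cuts given by the alignment, $y$ emits $(J,a(x_1),a(x_2),a(y_3),a(y_4))$ under the first rule, and $x$ emits it under the second.

**Replication rate.** The inner systems at level $s$ have a parameter that is both $O(\lambda)$ and $O((s+1)2^s)$. At level 0 it is $O(1)$. An interval of level $s$ therefore contributes $O(T^2\lambda^{t-1}(s+1)2^s)$ keys in expectation.

There are at most $3c/2^s$ such intervals, and $c(s+1)=O(\lambda)$. So each of the $O(\log 2c)$ levels contributes $O(T^2\lambda^t)$ keys. ∎

Section 3.3 and Theorems 3.2, 5.1, 5.2, 6.2 and 6.3 together prove Theorem 2.1.

## 7 Summary

For a fixed distance $d$ and $b^d\le q\le2^b$, the replication rate of an exact one-round join of $b$-bit strings is $(b/\log q)^{\lceil d/2\rceil}$, up to constants and powers of $\log(2b/\log q)$. This holds for both Hamming and edit distance. For odd $d$, the recipe of [1] is tight to within a constant factor, so covering every pair costs only a constant factor more than covering half of them. We have not optimized the constants, and the results are asymptotic.

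### 7.1 Open Problems

We have not closed the gap for even $d$. For Hamming distance it is tied to covering codes. Take a code of length $b$ with covering radius $\lfloor\ell\rfloor$ and density $\mu$, where $\ell$ is as in Section 4.1 with $n=b$. Sending each string to the codewords within distance $\lfloor\ell\rfloor+t$ gives $r=O(\mu\lambda^t)$. Any unbounded improvement of the lower bound would therefore also give an unbounded lower bound on $\mu$.

Our schemas bound the average replication, as the model requires, but they send a few strings to many reducers. We do not know whether the exponent $\lceil d/2\rceil$ can be achieved, with no dependence on $b$, when the bound must hold for every string in a single deterministic schema.

## References

[1] F. N. Afrati, A. Das Sarma, S. Salihoglu and J. D. Ullman. Upper and lower bounds on the cost of a map-reduce computation. arXiv:1206.4377, 2012.

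[2] F. N. Afrati, A. Das Sarma, D. Menestrina, A. Parameswaran and J. D. Ullman. Fuzzy joins using MapReduce. *ICDE*, 2012.

[3] F. N. Afrati, A. Das Sarma, A. Rajaraman, P. Rule, S. Salihoglu and J. D. Ullman. Anchor-points algorithms for Hamming and edit distances using MapReduce. *ICDT*, 2014.

[4] P. Beame and C. Rashtchian. Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube. *SODA*, 2017. arXiv:1611.04999.

[5] C. Rashtchian and W. Raynaud. Edge isoperimetric inequalities for powers of the hypercube. arXiv:1909.10435, 2019.

[6] G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[7] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

[8] T. D. Ahle. Optimal Las Vegas locality sensitive data structures. *FOCS*, 2017. arXiv:1704.02054.

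[9] M. Krivelevich, B. Sudakov and V. H. Vu. Covering codes with improved density. *IEEE Transactions on Information Theory*, 2003.

[10] G. Li, D. Deng, J. Wang and J. Feng. Pass-Join: a partition-based method for similarity joins. *PVLDB*, 2011.
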